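\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\bx}{\mathbf{x}}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}

\title{\bf A Short Proof of Unbiased Risk Estimation for Empirical Bayes Ranking}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Covariate-adjusted rankings of hospitals, schools and other clusters depend on the regression coefficients used in the adjustment. Henderson and Hartman proposed choosing these coefficients with an estimator of percentile squared-error risk that is defined by an infinite series of derivatives. Their main theorem states that this estimator is unbiased even if the regression model is wrong. In this article, we give a short, elementary proof of that theorem. We recognize the series as a single expectation over an independent copy of the random effect, and unbiasedness follows by exchanging the random effect with its copy. The proof needs neither Stein's lemma nor induction, and it establishes the convergence of the series, which the original argument does not address. It also yields a uniform bound on the truncation error and a closed form for the estimator.
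\end{abstract}

\section{Introduction}

Hospitals, schools and similar units are often ranked by how far their outcomes depart from what their observed characteristics would predict. Because units are measured with unequal precision, such rankings are commonly derived from a hierarchical model and a loss function for ranks \citep{laird1989,lin2006,gu2023}. The resulting rule contains unknown parameters, and one way to select them is to minimize an estimate of the rule's risk. This strategy, closely tied to the work of \citet{stein1981}, has been applied to small area prediction \citep{jiang2011}, heteroskedastic shrinkage \citep{xie2012} and compound selection \citep{chen2025}.

\citet{hh2025} brought this strategy to ranking with their ROPPER procedure. It rests on their Theorem 1, which states that a certain series estimator is unbiased for the percentile squared-error risk. Their proof, the only earlier one we know of, expands the normal distribution function in a power series and treats each power of the random effect with a higher-order Stein identity. That identity is derived from the multivariate Stein lemma \citep{liu1994} by an induction with separate odd and even cases. The infinite sum is then interchanged with the expectation without comment. This last step does require an argument: as we show, the series never converges absolutely, so Fubini's theorem does not apply.

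In this paper, we prove the same theorem, for the same estimator and under the same assumptions, starting from one observation: the percentile rule is itself the average of a bounded function over an independent copy of the random effect. The series can then be summed for each fixed value of the data, before any expectation over the data is taken. What remains is the fact that the random effect and its copy are exchangeable.

The tools involved are classical. Writing a normal distribution function as a Gaussian average of a steeper one is the device behind the unbiased estimation of normal probabilities \citep{kolmogorov1950}. Auxiliary Gaussian noise is used for risk estimation by \citet{breiman1992}, \citet{ye1998} and \citet{oliveira2021}, and deriving identities from an exchangeable pair is a theme of \citet{stein1986}. Our identity (\ref{eq:moment}) is a pointwise relative of the moment formulas of \citet{mamis2022} and \citet[Lemma 1]{hh2025}, and we obtain it from the usual exponential tilting of a normal density. The power series is the one Henderson and Hartman used to define their estimator. Our contribution is the representation of that estimator in Lemma~\ref{lem:rep} and the proof that follows from it.

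Section 2 sets out the model and the risk. Section 3 states the theorem and three by-products of the proof, and Section 4 comments on the assumptions. The complete proof of the theorem is in Appendix A. Appendix B proves the by-products and is not needed for the theorem.

\section{Statistical Model and Percentile Risk}

\subsection{Model for the Unit-Level Estimates}

We work in the setting of \citet{hh2025}. For units $k=1,\ldots,K$, one observes
\begin{equation}
Y_k=\mu_k+v_k+e_k,\qquad v_k\sim N(0,\tau^2),\qquad e_k\sim N(0,\sigma_k^2),
\label{eq:model}
\end{equation}
where $v_k$ and $e_k$ are independent, $\tau>0$, and $\sigma_k$ is known. Each unit has a fixed covariate vector $\bx_k\in\mathbb{R}^p$. The means $\mu_k$ are arbitrary constants and need not be linear in $\bx_k$. We write $\Phi$ and $\phi$ for the standard normal distribution function and density, and we set $D(z)=\Phi(z)-1/2$.

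\subsection{Population Percentiles and Their Risk}

The target for unit $k$ is its population percentile $\rho_k=\Phi(v_k/\tau)$. Given $\bbeta\in\mathbb{R}^p$, it is estimated by $R_k(Y_k)$, where
\begin{equation}
R_k(y)=\Phi\big(V_k(y-\bx_k^T\bbeta)\big),\qquad
V_k=\frac{\tau}{\sqrt{(\tau^2+\sigma_k^2)(\tau^2+2\sigma_k^2)}}.
\label{eq:rule}
\end{equation}
This rule arises as the posterior mean of $\rho_k$ under the working assumption $\mu_k=\bx_k^T\bbeta$. The only property of $V_k$ we need is $0<V_k\le 1/\tau$, which is immediate from (\ref{eq:rule}).

The risk of interest is $Q_\tau(\bbeta)=K^{-1}\sum_k E[\{\rho_k-R_k(Y_k)\}^2]$. Since $\rho_k$ is uniform on $(0,1)$, the variable $\rho_k-1/2=D(v_k/\tau)$ has mean $0$ and variance $1/12$. Expanding the square therefore gives
\begin{equation}
Q_\tau(\bbeta)=\frac1{12}-\frac2K\sum_{k=1}^K E\{D(v_k/\tau)R_k(Y_k)\}
+\frac1K\sum_{k=1}^K E\big[\{R_k(Y_k)-\tfrac12\}^2\big].
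\label{eq:risk}
\end{equation}

\section{Unbiased Estimation of the Percentile Risk}

\subsection{The Estimator and Its Unbiasedness}

Only the middle term of (\ref{eq:risk}) involves unobserved variables. To estimate it, define for integers $h\ge0$
\begin{equation}
c_h=\frac{(-1)^h}{\sqrt{2\pi}\,2^h h!\,(2h+1)},\qquad
S_{k,h}(y)=\sum_{j=0}^h\frac{(2h+1)!\,\tau^{2h+1-2j}}{2^j j!\,(2h+1-2j)!}\,R_k^{(2h+1-2j)}(y),
\label{eq:terms}
\end{equation}
where $R_k^{(n)}$ is the $n$th derivative of $R_k$, and let
\begin{equation}
C_k(y)=\sum_{h=0}^\infty c_h S_{k,h}(y).
\label{eq:series}
\end{equation}
In this notation, the estimator in equation (10) of \citet{hh2025} is
\begin{equation}
\hat Q_\tau(\bbeta)=\frac1{12}-\frac2K\sum_{k=1}^K C_k(Y_k)
+\frac1K\sum_{k=1}^K\{R_k(Y_k)-\tfrac12\}^2.
\label{eq:Qhat}
\end{equation}
The following is their Theorem 1, with the convergence of the series added to the conclusion.

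\begin{theorem}
\label{thm:main}
Let $\tau>0$ and $\bbeta\in\mathbb{R}^p$. The series (\ref{eq:series}) converges for every $k$ and every $y\in\mathbb{R}$, and under model (\ref{eq:model}), whatever the values of $\mu_1,\ldots,\mu_K$,
\[
E\{\hat Q_\tau(\bbeta)\}=Q_\tau(\bbeta).
\]
\end{theorem}

The proof in Appendix A exhibits a distribution function $G_k$ such that, for $Z\sim N(0,1)$,
\[
R_k(y)=E\{G_k(y+\tau Z)\}\qquad\text{and}\qquad C_k(y)=E\{D(Z)G_k(y+\tau Z)\}.
\]
At $y=Y_k$, the argument of $G_k$ is symmetric in $v_k$ and $\tau Z$. For this reason $D(Z)$ can stand in for the unobserved $D(v_k/\tau)$.

\subsection{Truncation Error and a Closed Form}

For computation, \citet{hh2025} use the approximation $\hat Q^{(H)}_\tau(\bbeta)$ that keeps only the terms $h<H$ of (\ref{eq:series}). Our representation of $C_k$ bounds the error of this approximation. It also expresses the full series through the function of \citet{owen1956},
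\[
T(u,a)=\frac1{2\pi}\int_0^a\frac{e^{-u^2(1+x^2)/2}}{1+x^2}\,dx.
\]

\begin{prop}
\label{prop:extra}
The following hold for all $\tau>0$ and $\bbeta\in\mathbb{R}^p$.
\begin{enumerate}
\item[(a)] For all data and all $H\ge1$, $\ |\hat Q_\tau(\bbeta)-\hat Q^{(H)}_\tau(\bbeta)|\le 2/\{\pi(2H+1)\}$.
\item[(b)] The series (\ref{eq:series}) does not converge absolutely at any $y$.
\item[(c)] $C_k(y)=T\Big(V_k(y-\bx_k^T\bbeta),\ \tau V_k\big/\sqrt{2-\tau^2V_k^2}\,\Big)$.
\end{enumerate}
\end{prop}

\section{Discussion}

The proof shows what each assumption contributes. Normality of $v_k$ makes it exchangeable with the auxiliary variable $\tau Z$, and the inequality $V_k\le1/\tau$ leaves room to extract $\tau Z$ from the rule. The error $e_k$ only has to be independent of $v_k$, and dependence between units plays no role. Like the original theorem, the result concerns a fixed $\bbeta$ and the true $\tau$. It does not assert unbiasedness once estimates of these parameters are substituted.

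By Proposition~\ref{prop:extra}(c), the exactly unbiased criterion can be evaluated with one call to Owen's function per unit. The descent algorithm of \citet{hh2025} is specific to the approximation with $H=1$. We have not studied whether minimizing the exact criterion produces better rankings.

\newpage
\appendix

\section{Proof of Theorem 1: Unbiasedness by Exchangeability}

Fix a unit and drop the subscript $k$. Because $V\le1/\tau$, we may take $Z\sim N(0,1)$ and $W\sim N(\bx^T\bbeta,\,V^{-2}-\tau^2)$, independent of each other and of $(v,e)$; here $W$ is constant if its variance is zero. Let $G$ be the distribution function of $W$. Since $W-\tau Z\sim N(\bx^T\bbeta,V^{-2})$,
\begin{equation}
R(y)=P(W-\tau Z\le y)=E\{G(y+\tau Z)\}.
\label{eq:smooth}
\end{equation}

\begin{lemma}
\label{lem:rep}
For every $y$, the series (\ref{eq:series}) converges to $E\{D(Z)G(y+\tau Z)\}$.
\end{lemma}

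\noindent\textit{Proof.}
From $e^{tz}\phi(z)=e^{t^2/2}\phi(z-t)$ and (\ref{eq:smooth}), we have
\[
e^{t^2/2}R(y+\tau t)=E\{e^{tZ}G(y+\tau Z)\}.
\]
Differentiate $2h+1$ times at $t=0$. On the left, Leibniz's rule and $e^{t^2/2}=\sum_j t^{2j}/(2^jj!)$ give exactly the sum $S_h(y)$ in (\ref{eq:terms}). On the right, we may differentiate under the expectation because $0\le G\le1$ and $Z$ has all exponential moments. Thus
\begin{equation}
S_h(y)=E\{Z^{2h+1}G(y+\tau Z)\}.
\label{eq:moment}
\end{equation}
For $x\ge0$, Taylor's theorem gives $|e^{-x}-\sum_{h<H}(-x)^h/h!|\le x^H/H!$. Putting $x=s^2/2$, dividing by $\sqrt{2\pi}$ and integrating over $s$ between $0$ and $z$ yields
\[
\Big|D(z)-\sum_{h<H}c_hz^{2h+1}\Big|\le|c_H|\,|z|^{2H+1}.
\]
Using (\ref{eq:moment}), $0\le G\le1$ and $E|Z|^{2H+1}=\sqrt{2/\pi}\,2^HH!$, we conclude that
\begin{equation}
\Big|E\{D(Z)G(y+\tau Z)\}-\sum_{h<H}c_hS_h(y)\Big|
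\le|c_H|\,E|Z|^{2H+1}=\frac1{\pi(2H+1)},
\label{eq:bound}
\end{equation}
which tends to zero as $H\to\infty$. \hfill$\square$

\medskip

\noindent\textbf{Proof of Theorem 1.}
Let $U=v/\tau$. The variables $U$ and $Z$ are independent standard normals, independent of $e$. Exchanging them therefore preserves the law of $(U,Z,e)$, and it leaves $Y+\tau Z=\mu+e+\tau(U+Z)$ unchanged. Hence
\[
E\{C(Y)\}=E\{D(Z)G(Y+\tau Z)\}=E\{D(U)G(Y+\tau Z)\}=E\{D(U)R(Y)\},
\]
where the first equality is Lemma~\ref{lem:rep}, the last is (\ref{eq:smooth}) applied conditionally on $(U,e)$, and all integrands are bounded. This holds for every unit, so the expectation of (\ref{eq:Qhat}) is (\ref{eq:risk}). \hfill$\square$

\section{Proof of Proposition 1}

We keep the notation of Appendix A.

\medskip

\noindent\textit{Part (a).} Apply (\ref{eq:bound}) to each unit in (\ref{eq:Qhat}).

\medskip

\noindent\textit{Part (b).} By (\ref{eq:moment}),
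\[
S_h(y)=\int_0^\infty z^{2h+1}\{G(y+\tau z)-G(y-\tau z)\}\phi(z)\,dz.
\]
The difference in braces is nonnegative, and it is at least $1/2$ for all $z$ beyond some $z_0>0$ that does not depend on $h$. Consequently,
\[
2|c_hS_h(y)|\ge|c_h|\int_{z_0}^\infty z^{2h+1}\phi(z)\,dz
\ge\frac1{2\pi(2h+1)}-|c_h|z_0^{2h+1}.
\]
The first term on the right has an infinite sum over $h$, and the second has a finite sum.

\medskip

\noindent\textit{Part (c).} Let $\Phi_2(a,b;s)$ and $\phi_2(a,b;s)$ be the distribution function and density of two jointly normal standard variables with correlation $s$. We use the identity $\partial\Phi_2(a,b;s)/\partial s=\phi_2(a,b;s)$ for $|s|<1$ \citep{plackett1954}. Let $Z'\sim N(0,1)$ be independent of $(Z,W)$, and put $u=V(y-\bx^T\bbeta)$. The variables $(Z'-Z)/\sqrt2$ and $V(W-\tau Z-\bx^T\bbeta)$ are jointly normal and standard, with correlation $\gamma=\tau V/\sqrt2$. By Lemma~\ref{lem:rep} and (\ref{eq:smooth}),
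\begin{align*}
C(y)&=P(Z'\le Z,\ W\le y+\tau Z)-\tfrac12\Phi(u)\\
&=\Phi_2(0,u;\gamma)-\Phi_2(0,u;0)
=\frac1{2\pi}\int_0^\gamma\exp\Big\{-\frac{u^2}{2(1-s^2)}\Big\}\frac{ds}{\sqrt{1-s^2}}.
\end{align*}
The substitution $x=s/\sqrt{1-s^2}$ turns this into $T(u,\gamma/\sqrt{1-\gamma^2})$, and $\gamma/\sqrt{1-\gamma^2}=\tau V/\sqrt{2-\tau^2V^2}$. \hfill$\square$

\end{document}
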